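# Beyond counting pairs: a cube-root law for comparing directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Kendall-tau distance $K^{(p,q)}$ between directed acyclic graphs (DAGs) charges a fixed penalty for each pair of vertices on which two graphs might disagree. We determine how much disagreement this guarantees when each graph is completed by a uniformly random topological order. For transitively closed DAGs, the expected Kendall-tau distance between the completions is at least a constant times $(K^{(p,q)})^{2/3}$, and the exponent is optimal for every $p>0$. This follows from a law that holds in every DAG. If vertex $v$ is incomparable with $d(v)$ vertices, then two independent completions disagree on $\Omega(\sum_v d(v)^{1/3})$ pairs in expectation. Moreover, the position of some vertex has standard deviation $\Omega(\max_v d(v)^{1/3})$, which gives the optimal rate in the variance-versus-range theorem of Aires and Kahn. One family of DAGs attains all of these bounds up to constant factors.

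**Keywords** Directed acyclic graphs · Kendall-tau distance · Random linear extensions · Partial orders

## 1 Introduction

Preference data seldom arrive as complete rankings. More often we observe a few comparisons, which form a directed acyclic graph (DAG). Malmi et al. (2015) proposed to compare such graphs pair by pair. A pair that the two graphs order in opposite ways costs 1. A pair that is left open is *potentially discordant*: it costs $p$ if it is open in one graph, and $q$ if it is open in both. The resulting distance $K^{(p,q)}$ is cheap to evaluate, but its authors leave open how large the penalties should be.

Behind this lies a more basic question: how much actual disagreement do potentially discordant pairs represent? Suppose that each DAG is a partial view of a hidden ranking, and that all rankings consistent with it are equally likely. The natural benchmark is then the expected Kendall-tau distance $\bar K$ between the two hidden rankings.

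For rankings with ties, every open pair is a fair coin, and $\bar K=K^{(1/2,1/2)}$. In a general DAG an open pair can be all but decided by the rest of the graph. It is not obvious that many open pairs must produce much uncertainty at all.

In this paper we show that they must, and we find the exact rate. Let $d(v)$ be the number of vertices that are neither ancestors nor descendants of $v$, and let $\sigma$ be a uniformly random topological order. We prove that there is an absolute constant $c>0$ such that every DAG $G$ satisfies

$$\bar K(G,G)\ \ge\ c\sum_v d(v)^{1/3}\qquad\text{and}\qquad \max_v \operatorname{Var}\sigma(v)\ \ge\ c\,\max_v d(v)^{2/3}.$$

No assumption is made on the size, density or width of $G$. It follows that, for transitively closed DAGs and $0<q\le p\le 1$,

$$c\,K^{(p,q)}(G_1,G_2)^{2/3}\ \le\ \bar K(G_1,G_2)\ \le\ \tfrac1q\,K^{(p,q)}(G_1,G_2).$$

None of these exponents can be improved. In particular, the square-root law suggested by randomly merging two lists is false.

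The variance bound is also of interest in order theory. Aires and Kahn (2025), in their work on the Kahn–Saks conjecture, proved that the largest variance tends to infinity with the largest $d(v)$. Our result determines how fast.

The proof studies sets of vertices that are closed under taking descendants. The density of such a set can only grow along the ranking. We show that, while this density is at most $1/2$, a member of the set can be confined to about $s$ positions only if the density grows by about $1/s$ over the surrounding $s^2$ positions. The total growth is at most 1, so such confinement is possible on only about $s^3$ positions.

Section 2 fixes notation and Sect. 3 introduces the expected distance. Section 4 proves the confinement bound, and Sect. 5 derives the lower bounds from it. The matching construction is in Sect. 6. Earlier work is discussed in Sect. 7, and Sect. 8 concludes.

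## 2 Preliminaries and notation

All DAGs have the same vertex set $V$, with $n=|V|$. We write $u\preceq v$ if there is a directed path, possibly empty, from $u$ to $v$. Two vertices are *incomparable* if neither $u\preceq v$ nor $v\preceq u$, and $d(v)$ is the number of vertices incomparable with $v$. The transitive closure of $G$ is $G^*$.

A set $U$ is an *up-set* if $u\in U$ and $u\preceq v$ imply $v\in U$. We write $\mathrm{up}(v)=\{w: v\preceq w\}$ and $\mathrm{down}(v)=\{w:w\preceq v\}$.

A *completion* of $G$, also called a topological order or linear extension, is a bijection $\sigma:V\to\{1,\dots,n\}$ with $\sigma(u)<\sigma(v)$ for every edge $(u,v)$. We call $\sigma(v)$ the *position* of $v$. Intervals of positions consist of integers.

The Kendall-tau distance $K(\sigma,\tau)$ counts the pairs that two rankings order differently. For $0\le q\le p\le1$, the distance $K^{(p,q)}(G_1,G_2)$ of Malmi et al. (2015) is a sum over unordered vertex pairs. A pair costs 0 if both graphs join it in the same direction, 1 if they join it in opposite directions, $p$ if exactly one joins it, and $q$ if neither does.

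The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $x_+=\max(x,0)$. We use three classical inequalities.

- (Diaconis and Graham 1977) For any two rankings, $K(\sigma,\tau)\le\sum_v|\sigma(v)-\tau(v)|\le 2K(\sigma,\tau)$.
- (Harris 1960) Let a nonempty set $A\subseteq\{-1,1\}^k$ be closed under changing $1$ to $-1$. Then the average of a nondecreasing function over $A$ is at most its average over the whole cube.
- (Hoeffding 1963) If $H$ is a centered hypergeometric variable with at most $\ell$ draws, then $\mathbb E e^{\lambda H}\le e^{\lambda^2\ell/8}$ for all real $\lambda$.

## 3 Measuring expected distance

### 3.1 Random completions

**Definition 1** The *expected distance* between DAGs $G_1$ and $G_2$ is
$$\bar K(G_1,G_2)=\mathbb E\,K(\sigma_1,\sigma_2),$$
where $\sigma_1$ and $\sigma_2$ are independent uniformly random completions of $G_1$ and $G_2$.

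A DAG and its transitive closure have the same completions. We therefore compare $\bar K(G_1,G_2)$ with $K^{(p,q)}(G_1^*,G_2^*)$.

*Example 1* Let $G_1$ and $G_2$ be rankings with ties, viewed as transitively closed DAGs. A pair that is tied in at least one of them is discordant with probability $1/2$. Hence $\bar K=K^{(1/2,1/2)}$.

*Example 2* Let $G$ consist of two disjoint paths with $n/2$ vertices each. There are $n^2/4$ incomparable pairs. A random completion is a random walk bridge, so $\bar K(G,G)$ is only of order $n^{3/2}$. The first vertex of either path has $d(v)=n/2$, and yet its position has bounded variance. Thus a large $d(v)$ need not make $v$ itself uncertain.

### 3.2 Looseness

Fix a DAG $G$, and let $\sigma,\sigma'$ be independent uniformly random completions. Put
$$f(u)=\mathbb E|\sigma(u)-\sigma'(u)|,\qquad F=\sum_u f(u).$$
The Diaconis–Graham inequality gives
$$\bar K(G,G)\le F\le2\bar K(G,G).\tag{1}$$

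The *looseness* of vertex $u$ at position $t$ is the number
$$z(u,t)=\mathbb E|\sigma(u)-t|.$$
Let $h(u)$ be an integer median of $\sigma(u)$, and let $s(u)=z(u,h(u))$. A median minimizes $z(u,\cdot)$, so $s(u)\le f(u)$.

Let $Z_t=z(\sigma^{-1}(t),t)$ be the looseness of the random occupant of position $t$. Then
$$\sum_t\mathbb E Z_t=\sum_{u,t}\Pr[\sigma(u)=t]\,z(u,t)=F.$$
We will need to split this sum by probability levels. For integers $i\ge1$ define
$$y_i(t)=2^{-i}\max\{\zeta\ge0:\Pr[Z_t\ge\zeta]\ge2^{-i}\}.$$
For each $\zeta$, the numbers $2^{-i}$ that are at most $\Pr[Z_t\ge\zeta]$ sum to at most $2\Pr[Z_t\ge\zeta]$. Integrating over $\zeta$ gives $\sum_i y_i(t)\le 2\,\mathbb EZ_t$, and so
$$\sum_t\sum_{i\ge1}y_i(t)\le 2F.\tag{2}$$

## 4 Sparse up-sets are loose

### 4.1 Delaying an up-set

Let $U$ be an up-set. The *word* of a completion is $\omega\in\{0,1\}^n$, where $\omega_t=1$ if position $t$ is occupied by a member of $U$. The *density* of $U$ at $t$ is $\rho_U(t)=\Pr[\omega_t=1]$.

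A completion is determined by its word and its two *internal orders*, one on $U$ and one on $V\setminus U$. Suppose that we keep the internal orders and rearrange the word so that no prefix gains a one. Then no member of $U$ moves earlier, and no other vertex moves later. Since no edge leaves $U$, the result is again a completion. We call such a change a *delay*.

**Proposition 1** *Let $U$ be an up-set.*

*(a) The density $\rho_U$ is nondecreasing.*

*Let $I$ and $J$ be intervals of $\ell$ positions each, with $I$ entirely before $J$. Let $a$ and $b$ be the numbers of ones of $\omega$ in $I$ and $J$.*

*(b) We have $\mathbb E(a-b)_+\le\frac12\sqrt{\mathbb E(a+b)}$.*

*(c) For every $u\in U$ and every position $t$ strictly between $I$ and $J$,*
$$\mathbb E\big[(\ell-b)\mathbf 1_{\sigma(u)=t}\big]\le\mathbb E(b-a)_+ .$$

*Proof* (a) Replacing $10$ by $01$ at positions $t,t+1$ is a delay, and it is injective. Hence $\rho_U(t)\le\rho_U(t+1)$.

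(b) Match the positions of $I$ with those of $J$. Condition on the internal orders, on the letters outside $I\cup J$, and on the sum $\omega_x+\omega_y$ for each matched pair $(x,y)\in I\times J$. Suppose that $k$ of these sums equal 1. Then $k\le a+b$.

What remains random is the vector of the $k$ signs $\omega_x-\omega_y$, whose sum is $a-b$. This vector is uniform on a subset of $\{-1,1\}^k$. The subset is closed under changing $1$ to $-1$, because that change is a delay. By Harris's inequality, the conditional mean of $(a-b)_+$ is at most its value for independent signs, which is at most $\frac12\sqrt k$. Now take expectations and apply Jensen's inequality.

(c) Fix a matched pair $(x,y)$. If $\omega_y=0$, move this zero to position $x$ and shift the letters in positions $x,\dots,y-1$ one step to the right. This is an injective delay. Each member of $U$ in positions $x,\dots,y-1$ moves one step later, and the other members stay in place. Since $x<t<y$,
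$$\Pr[\omega_y=0,\ \sigma(u)\ge t]\le\Pr[\omega_x=0,\ \sigma(u)>t].$$
Summing over the matched pairs gives
$$\mathbb E[(\ell-b)\mathbf 1_{\sigma(u)\ge t}]\le\mathbb E[(\ell-a)\mathbf 1_{\sigma(u)>t}].$$
Therefore
$$\mathbb E[(\ell-b)\mathbf 1_{\sigma(u)=t}]\le\mathbb E[(b-a)\mathbf 1_{\sigma(u)>t}]\le\mathbb E(b-a)_+.\qquad\square$$

### 4.2 The confinement bound

The next proposition is the source of the cube root. It will be important that its conclusion holds for all members of $U$ at once. Let $\Lambda_0=72^3$.

**Proposition 2** *Let $U$ be an up-set, let $Q$ be an interval of $\Lambda\ge\Lambda_0$ positions, and let $1/\Lambda\le\rho\le1$. Assume that $\rho_U\le\min(\rho,1/2)$ on $Q$. Then at least $3\Lambda/4$ positions $t\in Q$ satisfy*
$$z(u,t)\ge\frac{\Lambda^{1/3}\rho^{-2/3}}{576}\qquad\text{for every }u\in U.$$

*Proof* Put $Y=\Lambda^{1/3}\rho^{-2/3}$. Then $\rho^2Y^3=\Lambda$ and $72\le Y\le\rho Y^2\le\Lambda$. Let $\ell=\lfloor\rho Y^2/32\rfloor$, so that $\ell\ge\rho Y^2/64\ge Y/64$.

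First discard the positions $t$ for which $[t-2\ell,t+2\ell]$ is not contained in $Q$. There are at most $4\ell\le\Lambda/8$ of them.

Over the remaining positions, the nonnegative increments $\rho_U(t+2\ell)-\rho_U(t-2\ell)$ sum to at most $4\ell\rho$. At most $4\ell\rho Y\le\Lambda/8$ of these increments exceed $1/Y$. Discard the corresponding positions too.

Let $t$ be a surviving position. Apply Proposition 1 with $I=[t-2\ell,t-\ell-1]$ and $J=[t+\ell+1,t+2\ell]$. By (a) and (b),
$$\mathbb E(b-a)_+=\mathbb E(b-a)+\mathbb E(a-b)_+\le\frac\ell Y+\sqrt{\ell\rho}\le\frac{9\ell}Y.$$

Let $u\in U$ and $z=z(u,t)$. If $z>\ell/4$, then $z\ge Y/256$ and we are done. Otherwise, let $W$ be the set of positions within distance $4z$ of $t$. It lies strictly between $I$ and $J$ and has at most $8z+1$ elements. By Markov's inequality, it contains $\sigma(u)$ with probability at least $3/4$. Summing (c) over $W$ and using $\mathbb Eb\le\ell/2$, we get
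$$\frac\ell4\le\mathbb E\big[(\ell-b)\mathbf 1_{\sigma(u)\in W}\big]\le(8z+1)\frac{9\ell}Y.$$
Thus $8z+1\ge Y/36$. Since $Y\ge72$, this gives $z\ge Y/576$. □

## 5 Lower bounds

### 5.1 Locating incomparable pairs

Let $\mathrm{hi}(v)$ be the first position whose occupant lies in $\mathrm{up}(v)$ with probability greater than $1/2$, or $n+1$ if there is none. Let $\mathrm{lo}(v)$ be the last position whose occupant lies in $\mathrm{down}(v)$ with probability greater than $1/2$, or $0$ if there is none. Reversing all edges and all rankings exchanges these two notions and leaves $F$ unchanged.

**Proposition 3** *If $u$ and $v$ are incomparable, then $\mathrm{lo}(v)<\mathrm{hi}(u)$.*

*Proof* Suppose that $\mathrm{hi}(u)\le\mathrm{lo}(v)$. By Proposition 1(a), the occupant of position $\mathrm{lo}(v)$ lies in $\mathrm{up}(u)$ with probability greater than $1/2$. It also lies in $\mathrm{down}(v)$ with probability greater than $1/2$. The two sets therefore intersect, and $u\preceq v$. □

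We must thus control the vertices $u$ for which $\mathrm{hi}(u)$ lies far beyond the median $h(u)$. Each of them has a sparse up-set, whose members are loose by Proposition 2. The difficulty is that many vertices may share the same few loose descendants, while the union of their up-sets need not be sparse. The next proposition deals with both possibilities.

**Proposition 4** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$ and $x\ge0$ be integers. Let $S$ be a set of $N\ge1$ vertices, each satisfying*
$$x<h(u)\le x+L,\qquad s(u)\le L/2,\qquad\mathrm{hi}(u)>x+4L.$$
*Then $N\le6L$. Moreover, there are integers $i\ge1$, $j\ge0$ and a set of positions $T\subseteq(x,x+4L]$ such that*
$$N\le24L\,2^{-i-j},\qquad|T|\ge cL\,2^{-j/8},\qquad y_i(t)\ge c\,2^{-j/24}(2^{-i}L)^{1/3}\ \text{ for all }t\in T.\tag{3}$$

*Proof* We take $L_0\ge\Lambda_0$. Note that $x+4L\le n$, since $\mathrm{hi}(u)\le n+1$. By Markov's inequality, each $u\in S$ lands in $(x-L,x+2L]$ with probability at least $1/2$. This interval contains at most $3L$ positions, so $N\le6L$.

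Let $Q_1=(x+2L,x+3L]$ and $Q_2=(x+3L,x+4L]$. Call $t\in Q_2$ *good for* $u\in S$ if
$$z(w,t)\ge L^{1/3}/576\qquad\text{for all }w\in\mathrm{up}(u).$$
The density of $\mathrm{up}(u)$ is at most $1/2$ on $Q_2$. By Proposition 2 with $\rho=1$, at least $3L/4$ positions are good for $u$. Hence there is a set $T_0\subseteq Q_2$ of at least $L/2$ positions, each good for at least $N/2$ vertices of $S$.

For $t\in T_0$, let $U_t$ be the union of the sets $\mathrm{up}(u)$ over the vertices $u\in S$ for which $t$ is good. We distinguish two cases.

*Case 1: $\rho_{U_t}(t)>1/2$ for every $t\in T_0$.* For each such $t$ we have $Z_t\ge L^{1/3}/576$ with probability greater than $1/2$. So (3) holds with $i=1$, $j=0$ and $T=T_0$.

*Case 2: $\rho_{U_t}(t)\le1/2$ for some $t\in T_0$.* Put $U=U_t$. This up-set contains at least $N/2$ vertices of $S$, so its densities over the positions in $(x-L,x+2L]$ sum to at least $N/4$. By monotonicity,
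$$\frac N{12L}\le\rho_U\le\frac12\qquad\text{on }Q_1.$$

Let $k$ be the integer with $2^{-k}\le N/(12L)<2^{1-k}$. Then $N<24L\,2^{-k}$, and in particular $2^k<24L$. Split $Q_1$ into the intervals on which
$$2^{j-k}\le\rho_U<2^{j-k+1},\qquad j=0,\dots,k-1.$$
Since $\sum_{j\ge0}2^{-j/8}<13$, there is a $j$ whose interval $Q$ has length $\Lambda\ge L\,2^{-j/8}/13$. Put $i=k-j\ge1$. The first inequality of (3) then holds.

For $L_0$ large enough we have $\Lambda\ge L(24L)^{-1/8}/13\ge\Lambda_0$. Also $2^{-i}\Lambda\ge2^{-k}L/13\ge1/312$. Proposition 2 therefore applies to $U$ and $Q$ with $\rho=\min(1,312\cdot2^{-i})$. It yields a set $T\subseteq Q$ of at least $3\Lambda/4$ positions at which every member of $U$ has looseness at least $c\Lambda^{1/3}2^{2i/3}$.

Each position in $T$ is occupied by a member of $U$ with probability at least $2^{-i}$. Hence $y_i(t)\ge c(2^{-i}\Lambda)^{1/3}$ on $T$, and the other two inequalities of (3) follow. □

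### 5.2 The cube-root law

**Theorem 1** *There is an absolute constant $c>0$ such that every DAG $G$ satisfies*
$$\bar K(G,G)\ge c\sum_{v}d(v)^{1/3}.$$

*Proof* For an undirected graph $H$ on $V$, let $\Phi(H)=\sum_v\deg_H(v)^{1/3}$. This quantity is monotone and subadditive under unions of edge sets, and it is at most twice the number of edges. By (1), it suffices to show that the graph of incomparable pairs has $\Phi\le CF$.

*Step 1: covering the incomparable pairs.* Given $\sigma$, define the *star* of $u$ by joining $u$ to the occupants of the positions in $(\sigma(u),\,2\,\mathrm{hi}(u)-\sigma(u)]$. Let $H^+$ be the union of these stars. Symmetrically, let $H^-$ join each $v$ to the occupants of $[2\,\mathrm{lo}(v)-\sigma(v),\,\sigma(v))$.

Let $u,v$ be incomparable with $\sigma(u)<\sigma(v)$. By Proposition 3, the midpoint of $\sigma(u)$ and $\sigma(v)$ is at most $\mathrm{hi}(u)$ or at least $\mathrm{lo}(v)$. So the pair is an edge of $H^+$ or of $H^-$. By the reversal symmetry, it is enough to prove that $\mathbb E\,\Phi(H^+)\le CF$.

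Call $u$ *short* if $\mathrm{hi}(u)-h(u)<8L_0+16s(u)$, and *long* otherwise.

*Step 2: short vertices.* For $t<\mathrm{hi}(u)$ we have $\Pr[\sigma'(u)=t]\le\rho_{\mathrm{up}(u)}(t)\le1/2$. Hence
$$\Pr[\sigma(u)<\mathrm{hi}(u)]\le2\Pr[\sigma(u)\ne\sigma'(u)]\le2f(u).$$
The star of $u$ has at most $2(\mathrm{hi}(u)-\sigma(u))_+$ edges. If $u$ is short, then
$$\mathbb E(\mathrm{hi}(u)-\sigma(u))_+\le8L_0\Pr[\sigma(u)<\mathrm{hi}(u)]+17s(u)\le Cf(u).$$
The stars of short vertices thus contribute at most $CF$.

*Step 3: grouping the long vertices.* For a long vertex $u$, let $L$ be the power of two with $4L\le\mathrm{hi}(u)-h(u)<8L$. Let $x$ be the multiple of $L$ with $x<h(u)\le x+L$. Then $L>L_0+2s(u)$ and $\mathrm{hi}(u)>x+4L$.

Group the long vertices by the pair $(L,x)$. The groups do not depend on $\sigma$, and each satisfies the hypotheses of Proposition 4.

At most $2|\sigma(u)-h(u)|$ edges of the star of $u$ lead to positions outside $(h(u),\,2\,\mathrm{hi}(u)-h(u)]$. In expectation, these edges contribute at most $CF$ in total. All other edges of the star lead to positions in $(x,x+17L]$. For a group of size $N\le6L$, the graph formed by those edges has
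$$\Phi\le N(17L)^{1/3}+17L\,N^{1/3}\le CLN^{1/3}.$$
It remains to show that $\sum_{\text{groups}}LN^{1/3}\le CF$.

*Step 4: summing over the groups.* Assign to each group a triple $(i,j,T)$ given by Proposition 4. The first two inequalities of (3) yield
$$LN^{1/3}\le C\,2^{-j/3+j/8}\sum_{t\in T}(2^{-i}L)^{1/3}.\tag{4}$$

Fix $i$, $j$ and $t$, and consider the groups that have these values of $i,j$ and satisfy $t\in T$. There are at most four such groups for each $L$, because $x$ is a multiple of $L$ and $x<t\le x+4L$. By the last inequality of (3), each of them satisfies
$$(2^{-i}L)^{1/3}\le C\,2^{j/24}y_i(t).$$
As $L$ ranges over powers of two, the left side grows geometrically. Its sum over all these groups is therefore also at most $C\,2^{j/24}y_i(t)$.

Since $-\frac13+\frac18+\frac1{24}=-\frac16$, summing (4) and applying (2) gives
$$\sum_{\text{groups}}LN^{1/3}\le C\sum_{j\ge0}2^{-j/6}\sum_t\sum_{i\ge1}y_i(t)\le CF.\qquad\square$$

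### 5.3 Comparing two DAGs

**Theorem 2** *There is an absolute constant $c>0$ such that, for all DAGs $G_1,G_2$ and all $0\le q\le p\le1$,*
$$\bar K(G_1,G_2)\ge c\,K^{(p,q)}(G_1^*,G_2^*)^{2/3}.$$
*If $q>0$, then also $\bar K(G_1,G_2)\le K^{(p,q)}(G_1^*,G_2^*)/q$.*

*Proof* Write $\bar K=\bar K(G_1,G_2)$. Let $H$ be the graph of all pairs except those that $G_1^*$ and $G_2^*$ join in the same direction, and let $M$ be its number of edges. Then
$$qM\le K^{(p,q)}(G_1^*,G_2^*)\le M\qquad\text{and}\qquad\bar K\le M.$$
This proves the upper bound.

The graph $H$ is the union of three graphs: the pairs joined in opposite directions, the incomparable pairs of $G_1$, and the incomparable pairs of $G_2$. The first has at most $\bar K$ edges. The triangle inequality for $K$ gives $\bar K(G_i,G_i)\le2\bar K$, so Theorem 1 bounds $\Phi$ for the other two. Hence $X=\Phi(H)\le C\bar K$.

Assume $M>0$. At most $X^{3/4}$ vertices have $\deg_H(v)^{1/3}\ge X^{1/4}$, and they span at most $X^{3/2}$ edges. Every other vertex has $\deg_H(v)\le X^{1/2}\deg_H(v)^{1/3}$, so the other vertices meet at most $X^{3/2}$ edges. Thus $M\le2X^{3/2}\le C\bar K^{3/2}$. □

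Taking $G_2$ to be a total order gives a limit on ranking items from a DAG. If $G$ has $M$ incomparable pairs, then every fixed ranking differs from a uniformly random completion of $G$ on $\Omega(M^{2/3})$ pairs in expectation.

### 5.4 The most uncertain vertex

Theorem 1 concerns an average over the vertices. We now show that a single vertex with large $d(v)$ already forces a large variance somewhere.

**Theorem 3** *There is an absolute constant $c>0$ such that a uniformly random completion $\sigma$ of any DAG satisfies*
$$\max_w\operatorname{Var}\sigma(w)\ge c\,\max_v d(v)^{2/3}.$$

*Proof* Let $B\ge1$ be the least number such that $\mathbb E(\sigma(w)-h(w))^2\le B^2$ for all $w$. Every vertex lands within $2B$ of its median with probability at least $1/2$. An interval of $k\ge B$ integers therefore contains the medians of at most $2(k+4B)\le10k$ vertices.

We first prove that $\mathrm{hi}(u)-h(u)\le CB^3$ for every $u$. Let $U=\mathrm{up}(u)$. By monotonicity, the positions $t$ with $h(u)+2B\le t<\mathrm{hi}(u)$ satisfy $1/(10B)\le\rho_U(t)\le1/2$. Split them into the intervals $Q_i$ on which $2^{-i-1}<\rho_U\le2^{-i}$, for $1\le i\le\log_2(10B)$. We claim that $\Lambda=|Q_i|$ satisfies
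$$\Lambda\le\Lambda_0+2^i+CB^32^{-i/2}.\tag{5}$$

We may assume that $\Lambda\ge\max(\Lambda_0,2^i)$. Put $\zeta=\Lambda^{1/3}2^{2i/3}/576$, and note that $\zeta\le\Lambda$. If $\zeta\le2B$, then (5) holds, so assume $\zeta>2B$.

Let $R$ count the vertices $w$ with $\sigma(w)\in Q_i$ and $|\sigma(w)-h(w)|\ge\zeta/2$. By Proposition 2 with $\rho=2^{-i}$, at least $3\Lambda/4$ positions $t\in Q_i$ have $z(w,t)\ge\zeta$ for all $w\in U$. Since $z(w,t)\le|t-h(w)|+B$, a member of $U$ that lands at such a position is counted by $R$. Hence
$$\mathbb ER\ge\tfrac38\,\Lambda\,2^{-i}.$$

For an upper bound we use Chebyshev's inequality. At most $30\Lambda$ vertices have their median within distance $\Lambda$ of $Q_i$, and each is counted with probability at most $4B^2/\zeta^2$. For $k\ge1$, at most $20\Lambda$ vertices have their median at a distance in $(k\Lambda,(k+1)\Lambda]$ from $Q_i$, and each is counted with probability at most $B^2/(k\Lambda)^2$. As $\zeta\le\Lambda$, we obtain
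$$\mathbb ER\le C\Lambda B^2/\zeta^2.$$

Comparing the two bounds gives $\Lambda^{2/3}2^{i/3}\le CB^2$, which proves (5). Summing (5) over $i$ yields $\mathrm{hi}(u)-h(u)\le CB^3$. By symmetry, $h(u)-\mathrm{lo}(u)\le CB^3$.

Proposition 3 now shows that the medians of incomparable vertices differ by at most $CB^3$. Hence $d(v)\le CB^3$ for all $v$. A median lies within one standard deviation of the mean, so
$$B^2\le\max\big(1,\,2\max_w\operatorname{Var}\sigma(w)\big).$$
This proves the theorem if $B>1$.

If $B=1$, then $\max_v d(v)\le C$, and we may assume that this maximum is positive. Vertices with $d(v)=0$ have a fixed position. By Theorem 1 and (1), the average of $f$ over the other vertices is at least $c$. Since $f(w)^2\le2\operatorname{Var}\sigma(w)$, some variance is at least an absolute constant, as required. □

## 6 Optimality of the exponents

We modify Example 2 by adding a few edges, which press the random walk against a curved barrier.

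**Theorem 4** *For every even $m\ge2$ there is a DAG $G$ on $n=64m^3$ vertices, covered by two paths, in which at least $n/4$ vertices have $d(v)\ge n/8$, while*
$$\max_v\operatorname{Var}\sigma(v)\le Cn^{2/3}\qquad\text{and}\qquad\bar K(G,G)\le Cn^{4/3}.$$

*Proof* Put $\delta=8m=2n^{1/3}$ and $\ell=\delta^2$, so that $n=m\ell$. Divide the positions into $m$ blocks of length $\ell$. Define integers $\gamma_0=0$ and
$$\gamma_j=\gamma_{j-1}+\tfrac34\ell-4\delta j\qquad(1\le j\le m).$$
Let $\gamma$ be the piecewise linear function with $\gamma(j\ell)=\gamma_j$. Its slopes lie in $[\frac14,\frac34]$, and $(\gamma_{j-1}+\gamma_{j+1})/2=\gamma_j-2\delta$.

The graph $G$ consists of two paths $u_1\to\dots\to u_{\gamma_m}$ and $v_1\to\dots\to v_{n-\gamma_m}$, together with the edges
$$u_{\gamma_j}\to v_{j\ell-\gamma_j+1}\qquad(1\le j<m).$$
Every $u_i$ with $i>\gamma_{m/2}$ is incomparable with every $v_k$ with $k\le n/2-\gamma_{m/2}$. Both sets have at least $n/8$ vertices, which proves the claim about $d$.

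A completion is a merge of the two paths. Let $A(t)$ be the number of vertices of the first path among the first $t$ positions. The added edges say exactly that the gaps $g_j=A(j\ell)-\gamma_j$ are nonnegative. Also $g_0=g_m=0$.

Fix $0<j<m$, and condition on the merge outside blocks $j$ and $j+1$. Put $\theta=2\delta-(g_{j-1}+g_{j+1})/2$. Then $g_j$ is distributed as $H-\theta$ conditioned on $H\ge\theta$, where $H$ is a centered hypergeometric variable with $\ell$ draws from $2\ell$ items. This variable is symmetric, its mass function is log-concave, and $\mathbb Ee^{H/\delta}\le e^{1/8}$.

If $\theta\le0$, the event $H\ge\theta$ has probability at least $1/2$. The conditional mean of $e^{g_j/\delta}$ is then at most $2e^{1/8}e^{-\theta/\delta}$.

If $\theta>0$, let $\theta_0\in\{0,\frac12\}$ be its fractional part. By log-concavity, the ratio $\Pr[H=\theta+k]/\Pr[H=\theta_0+k]$ is nonincreasing in $k\ge0$ wherever it is defined. So $H-\theta$ given $H\ge\theta$ is stochastically dominated by $H-\theta_0$ given $H\ge\theta_0$. The latter event has probability at least $1/2$, and the conditional mean of $e^{g_j/\delta}$ is at most $2e^{1/8}$.

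Let $\mu=\max_j\mathbb Ee^{g_j/\delta}$, which is finite. The two cases and the convexity of the exponential give
$$\mu\le2e^{1/8}(1+e^{-2}\mu),$$
and hence $\mu\le4$.

Now let $t$ lie in block $j$. Given all the gaps, $A(t)$ equals the linear interpolation of its values at the ends of the block, plus a centered hypergeometric variable with at most $\ell$ draws. Therefore
$$\mathbb E\,e^{|A(t)-\gamma(t)|/\delta}\le2e^{1/8}\,\mathbb E\big(e^{g_{j-1}/\delta}+e^{g_j/\delta}\big)\le20.$$

Define the real number $t_i$ by $\gamma(t_i)=i$. Suppose that $\sigma(u_i)>t\ge t_i$ or that $\sigma(u_i)\le t\le t_i$. In either case $|A(t)-\gamma(t)|\ge|t-t_i|/4$, which has probability at most $20e^{-|t-t_i|/(4\delta)}$. Thus $\operatorname{Var}\sigma(u_i)\le C\delta^2\le Cn^{2/3}$.

The same argument applies to the second path, with $t-A(t)$ and $t-\gamma(t)$. Finally, by (1),
$$\bar K(G,G)\le\sum_v\sqrt{2\operatorname{Var}\sigma(v)}\le Cn^{4/3}.\qquad\square$$

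These graphs attain the bounds of Theorems 1 and 3 up to constant factors.

For Theorem 2, averaging provides a completion $\tau$ of $G$ with $\bar K(G,\tau)\le Cn^{4/3}$, where $\tau$ is viewed as a total order. The graph has at least $n^2/64$ incomparable pairs, so $K^{(p,q)}(G^*,\tau)\ge pn^2/64$. The exponent $2/3$ is therefore optimal for every fixed $p>0$. By Example 1, the exponent 1 in the upper bound is optimal as well.

## 7 Related work

Fagin et al. (2006) showed that the main distances between rankings with ties, whether they count pairs or optimize over completions, agree up to constant factors. Malmi et al. (2015) carried pair counting over to DAGs. Brandenburg et al. (2012) studied the nearest-neighbor and Hausdorff distances between the sets of completions of partial orders, and proved that they are hard to compute.

Averaging over completions, as in Definition 1, is an established way of handling incomplete rankings (Alvo and Cabilio 1991; Kidwell et al. 2008). Theorem 2 shows what remains of the agreement between averaging and pair counting on general partial orders.

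The largest distance between two completions of a partial order is its linear extension diameter (Felsner and Reuter 1999). Brightwell and Keller (2015) showed that it can be as small as an $O(1/\log n)$ fraction of the number of incomparable pairs. Our results concern typical completions, for which the smallest possible fraction is of order $n^{-2/3}$.

The closest earlier result is due to Aires and Kahn (2025). They proved that a partial order of large *range*, $\max_v d(v)$, contains an element whose position has large variance. They used this to show that the Kahn–Saks conjecture on balanced pairs extends from large width to large range. A proof of that conjecture has since been given by Aires (2026). Theorems 3 and 4 supply the optimal rate in the Aires–Kahn theorem. We know of no earlier determination of this rate, or of the rate in Theorem 1.

Several of our ingredients have precedents. Fixing the internal orders of two parts, so that only a merge of two chains remains, is a familiar device, and we claim no novelty for it or for Proposition 1(a). Deriving fluctuations from perturbations that barely change a distribution is a general principle, developed for example by Chatterjee (2019). The construction in Sect. 6 is a discrete version of Brownian motion above a curved barrier, whose cube-root fluctuations were analyzed by Ferrari and Spohn (2005). Our contribution is that no partial order is more rigid than this example, up to constant factors.

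## 8 Conclusions

We have determined how much uncertainty the incomparable pairs of a DAG must create under uniformly random completion. The answer is a cube-root law, which holds both in total and for the most uncertain vertex.

This also bounds what a potentially discordant pair is worth in that model. For a DAG with at least one incomparable pair, consider the value of $q$ for which $K^{(p,q)}(G^*,G^*)=\bar K(G,G)$. It is at most $1/2$, with equality for rankings with ties. By Theorem 1 it is at least $c\,(\max_v d(v))^{-2/3}$, and by Theorem 4 this order is attained. No fixed penalty is therefore accurate within a constant factor on all DAGs, although fixed positive penalties always determine the expected distance up to the powers in Theorem 2.

We have not optimized the constants, and our proofs rely on the completions being uniform. It would be interesting to know whether the law extends to nonuniform models of the hidden ranking, and which classes of DAGs obey the stronger square-root law of Example 2.
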